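# Accelerating Cross-Entropy Image Reconstruction: A Nearly Inverse-Square Rate for the EM and SMART Objectives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $P$ be a nonnegative $I\times J$ matrix with unit column sums and no zero row, and let $y\ge0$ be data with total $y_+>0$. The expectation maximization (EM) algorithm minimizes the cross-entropy $\mathrm{KL}(y,Px)$ over $x\ge0$. For $y>0$, the simultaneous multiplicative algebraic reconstruction technique (SMART) minimizes $\mathrm{KL}(Px,y)$. Each can need on the order of $1/\varepsilon$ iterations to come within $\varepsilon y_+$ of the minimum. We give a deterministic algorithm that reaches this accuracy, for either objective, with $O(\varepsilon^{-1/2}\log^3(2J/\varepsilon))$ multiplications by $P$ and $P^T$ in exact arithmetic. The implied constant is absolute, and no assumption is made about rank, conditioning, or consistency.**

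**The bound also holds for Byrne's two regularized problems. For the regularized SMART objective, with weight $1-\alpha>0$ on a positive prior, $O((1-\alpha)^{-1/2}\log^4(2J/\varepsilon))$ multiplications suffice. For the EM objective, the algorithm also returns a certificate of accuracy. The exponent $1/2$ of $1/\varepsilon$ is optimal among algorithms built from these multiplications, entrywise operations, and arbitrary scalar parameters.**

## I. Introduction and Background

In [1], Byrne treats two reconstruction methods side by side. The EM algorithm of emission tomography [2], [3] minimizes $\mathrm{KL}(y,Px)$. SMART, also known as generalized iterative scaling [4], minimizes $\mathrm{KL}(Px,y)$. Here
$$\mathrm{KL}(a,b)=\sum_n\,[a_n\log(a_n/b_n)+b_n-a_n].$$
Both methods use one projection and one backprojection per iteration, and both converge whether or not $y=Px$ has a nonnegative solution. Their drawback is slowness. After $k$ iterations, the error in the objective is at most $\mathrm{KL}(x^*,x^0)/k$, where $x^*$ is a minimizer and $x^0$ is a positive starting vector with the same total as $y$ [5], [6]. For a constant start, this is $O(y_+\log(2J)/k)$ whatever the matrix. We ask whether $1/k$ can be improved to $1/k^2$ while keeping this independence of the matrix.

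For functions with a Lipschitz gradient, Nesterov's momentum method [7] and its entropic forms [8], [9] make exactly this improvement. Neither cross-entropy has a Lipschitz gradient. The theory of relative smoothness [10], [11] applies to such functions, but gives the rate $1/k$. Momentum versions of SMART and of related methods are studied in [6], [12], and [13]. They are often fast in experiments, but their $1/k^2$ bounds require a condition, or contain a factor, that depends on the iterates and is not controlled in advance. Dragomir *et al.* [14] show that relative smoothness alone does not permit acceleration. Aguirre and Ostrovskii [15] reach the same conclusion for smoothness relative to entropy, a property that $\mathrm{KL}(Px,y)$ has. These lower bounds concern methods that see the objective only through its values and gradients.

Methods that use the matrix directly have succeeded on neighboring problems. Sherman's technique [16] gives a rate of nearly $1/k$ for the $\ell_1$ residual. Diakonikolas *et al.* [17] give an accelerated, scale-invariant coordinate method for least squares with nonnegative data. The dual of likelihood maximization is the problem of proportionally fair packing. For that problem, the accelerated method of Criado *et al.* [18] has a bound independent of the matrix entries, which in our normalization is of order $1/\varepsilon$, apart from logarithms.

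We prove that both cross-entropies can be minimized to within $\varepsilon y_+$ with
$$O\big(\varepsilon^{-1/2}\log^3(2J/\varepsilon)\big)$$
multiplications by $P$ and $P^T$. The matrix may be any nonnegative matrix with unit column sums and no zero row. Zero counts are allowed for $\mathrm{KL}(y,Px)$, while $y>0$ is required for $\mathrm{KL}(Px,y)$. To our knowledge, no earlier bound for either objective improves the exponent of $1/\varepsilon$ while being independent of the entries of $P$ and polylogarithmic in its size.

The obstacle is as follows. A momentum method keeps an image $x$ and a second vector $z$ that takes long multiplicative steps. The error it makes at detector $i$ is magnified by the ratio $(Pz)_i/(Px)_i$, which can be large. We therefore grow each new $z$ from below, and charge a price at every detector whose ratio becomes large. Because the growth is monotone, it ends after polylogarithmically many rounds. With a suitable price function, the charges pay for all of the error beyond a logarithmic ratio. This procedure backprojects modified residuals, so the lower bounds of [14], [15] do not apply to it.

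Several ingredients are borrowed. The outer iteration is that of Auslender and Teboulle [8] and Tseng [9]. Monotone multiplicative growth against exponential prices comes from the positive linear programming algorithms of Luby and Nisan [19] and Young [20]. The comparison of accumulated charges with a conjugate function is familiar from online allocation [21]. Our contribution is the combined iteration and the inequality it satisfies, Proposition 1 below.

## II. The Two Reconstruction Problems

Throughout, $P\ge0$ has unit column sums and no zero row. We write $Px_i$ for $(Px)_i$, and $a_+$ for the sum of the entries of $a$. Products, functions, minima, and inequalities of vectors are taken entrywise. A *multiplication* is one application of $P$ or $P^T$ to a vector. Our algorithm performs $O(I+J)$ other operations per multiplication, including exponentials and logarithms. All arithmetic is exact.

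Following [1], let $0<\alpha\le1$ and let $p>0$ be a prior estimate with $p_+=y_+>0$.

*Problem A:* For $y\ge0$, minimize $\alpha\mathrm{KL}(y,Px)+(1-\alpha)\mathrm{KL}(p,x)$ over $x\ge0$.

*Problem B:* For $y>0$, minimize $\alpha\mathrm{KL}(Px,y)+(1-\alpha)\mathrm{KL}(x,p)$ over $x\ge0$.

If $\alpha<1$, stack $\alpha P$ above $(1-\alpha)$ times the identity, and stack $\alpha y$ above $(1-\alpha)p$. This produces a problem with $\alpha=1$ having the same objective, the same $J$, and the same $y_+$. We may therefore take $\alpha=1$, except where we say otherwise.

Both objectives then have the form $f(x)=\sum_i\phi_i(Px_i)$. Put $m_i(t)=t\phi_i''(t)$. We have
$$\begin{aligned}
\text{A:}&\quad \phi_i(t)=\mathrm{KL}(y_i,t),&\phi_i'(t)&=1-y_i/t,& m_i(t)&=y_i/t;\\
\text{B:}&\quad \phi_i(t)=\mathrm{KL}(t,y_i),&\phi_i'(t)&=\log(t/y_i),& m_i(t)&=1.
\end{aligned}$$
In both cases, $m_i$ is nonnegative and nonincreasing. The function $f$ is convex, lower semicontinuous, and coercive. Let $x^*$ be any minimizer, and let $f^*=f(x^*)$.

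We shall need an upper bound $M$ for the image. Let $u$ be the vector with all entries $1/J$, and define
$$M_j=y_+\quad\text{(A)},\qquad M_j=\exp\sum_iP_{ij}\log(y_i/Pu_i)\quad\text{(B)}.\tag{1}$$
We call $M/J$ the *standard start*. In Problem B, it is the result of one SMART step from $u$.

*Lemma 1:* For each $j$,
$$\sum_{i:P_{ij}>0}P_{ij}\,\phi_i'(P_{ij}M_j)\ge0.\tag{2}$$
Moreover, $M_+\le Jy_+$, $x^*\le M$, and $\mathrm{KL}(x^*,M/J)\le y_+(1+\log J)$. The initial error $f(M/J)-f^*$ is at most $y_+\log J$ in Problem A and at most $y_+$ in Problem B.

*Proof:* In Problem A, the sum in (2) is at least $1-y_+/M_j=0$. Minimizing $f(tx^*)$ over $t$ shows that $x^*_+=y_+$. Hence $x^*\le M$, and
$$f(M/J)-f^*=\sum_i y_i\log(J\,Px_i^*/PM_i)\le y_+\log J.$$

In Problem B, the sum in (2) is $\sum_iP_{ij}\log(P_{ij}/Pu_i)$, a KL distance between probability vectors. If $x_j^*>M_j$, then (2) gives $\partial_jf(x^*)>0$, which is impossible. The derivative of $f(tx^*)$ vanishes at $t=1$, and this gives $0\le f^*=y_+-x_+^*$. By the log-sum inequality,
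$$f(x)\le\sum_{i,j}\mathrm{KL}(P_{ij}x_j,\ P_{ij}u_jy_i/Pu_i)=\sum_jx_j\log(Jx_j/M_j)+y_+-x_+ .$$
Thus $0\le f(M/J)\le y_+-M_+/J$.

In both problems, $\mathrm{KL}(x^*,M/J)\le x_+^*\log J+M_+/J\le y_+(1+\log J)$. ∎

## III. The Accelerated Iterative Scheme

Fix a parameter $\Lambda\ge4$, which will be logarithmic in $J/\varepsilon$. Put
$$C=10\Lambda,\qquad\beta=1/\Lambda,\qquad h(t)=\log\big(1+e^{t/4-\Lambda}\big).$$
For $k=0,1,\dots$, put
$$W_k=\frac{(k+30)(k+31)}{40C},\qquad \eta_k=W_{k+1}-W_k,\qquad\theta_k=\frac{\eta_k}{W_{k+1}}=\frac2{k+32}.$$
Then
$$\theta_k\le1/16,\qquad(1-\theta_k)W_{k+1}=W_k,\qquad10C\theta_k^2W_{k+1}\le1.\tag{3}$$

We start from $z^0=x^0$, where, for some $R\ge1$,
$$M/R\le x^0\le2CM.\tag{4}$$
The standard start satisfies (4) with $R=J$. Given $x^k$ and $z^k$, write $z=z^k$, $\theta=\theta_k$, and $\eta=\eta_k$, and carry out four steps.

*Step 1:* Set $\tilde x=x^k$. As long as there are indexes $j$ with $\sum_iP_{ij}m_i(P\tilde x_i)>2$, double $\tilde x_j$ for all such $j$ simultaneously. Then put $s=(1-\theta)P\tilde x$.

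*Step 2:* Predict the next projection vector by
$$b_i=\begin{cases}s_i+\theta Pz_i,&\text{if }Pz_i\le C(s_i+\theta Pz_i),\\ s_i/(1-C\theta),&\text{otherwise.}\end{cases}$$
Define $\sigma_i(r)=b_i\,(1+h(r/b_i))$ for $r\ge0$, and set
$$w=z\exp\big(-\eta P^T\phi'(b)\big),\qquad T(v)=z\exp\big(-\eta P^T\phi'(\sigma(Pv))\big).\tag{5}$$

*Step 3:* Starting from $v^0=\min\{w,(1-\theta)\tilde x\}$, repeat
$$v^{n+1}=\max\big\{v^n,\ \min\{(1+\beta)v^n,\ T(v^n)\}\big\}\tag{6}$$
until $T(v^n)\le v^n$. Let $z^{k+1}$ be the last vector obtained.

*Step 4:* Set $x^{k+1}=(1-\theta)\tilde x+\theta z^{k+1}$.

The second case in Step 2 can occur only if $C\theta<1$, and then $Pz_i>Cb_i$. In both cases, therefore,
$$b=s+\theta\zeta,\qquad\text{where }\zeta=\min\{Pz,\,Cb\}.\tag{7}$$

In Problem B, no doubling occurs in Step 1, and $w$ is a SMART step with exponent $\eta$ computed from the predicted projections $b$. An ordinary momentum method would accept such a step as $z^{k+1}$. To describe our correction, define the *price* at detector $i$ by
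$$\pi_i(r)=\phi_i'(\sigma_i(r))-\phi_i'(b_i).$$
It is nonnegative and nondecreasing in $r$, and
$$T(v)=w\exp\big(-\eta P^T\pi(Pv)\big).\tag{8}$$
So $T(v)\le w$, and $T(v)$ is nonincreasing in $v$.

The function $h$ was chosen for the following properties.

*Lemma 2:* Let $t\ge0$ and $\tilde t=t/(1+\beta)$. Then
$$(1+h(\tilde t))\,e^{-h'(t)}\ \ge\ \begin{cases}1,&\text{for all }t,\\ 1+t/16,&\text{for }t\ge C.\end{cases}\tag{9}$$
Also, $\sigma_i(r)\ge r/C$ for all $r\ge0$.

*Proof:* Let $S(t)=4h'(t)=1/(1+e^{\Lambda-t/4})$. Then $0<S<1$, $h\ge S$, and $(\log S)'\le1/4$. If $\tilde t\ge4\Lambda$, then $S(\tilde t)\ge1/2$. Otherwise, $t-\tilde t=\beta\tilde t<4$. In either case $S(\tilde t)\ge S(t)/e$, and so
$$e^{h'(t)}-1\le(e^{1/4}-1)S(t)\le S(t)/e\le h(\tilde t).$$
This is the first bound in (9).

If $t\ge C$, then $t\ge40$ and $h(\tilde t)\ge t/5-\Lambda\ge t/10$. Since $e^{h'(t)}<1.3$ and $1+t/10\ge1.3(1+t/16)$, the second bound follows.

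Finally, $1+h(t)\ge t/C$ is clear for $t\le C$, and follows from $h(t)\ge t/10$ for $t\ge C$. ∎

## IV. The Cost of One Iteration

We show by induction that the iteration is well defined and that
$$\frac{W_0}{RW_k}\,M\le x^k\le2CM,\qquad0<z^k\le2CM.\tag{10}$$
For $k=0$, this is (4). The next two lemmas assume (10) for the current $k$.

*Lemma 3:* Step 1 ends after at most $\log_2(RW_k/W_0)$ rounds of doubling. At that point $x^k\le\tilde x\le2CM$, $f(\tilde x)\le f(x^k)$, and
$$\sum_iP_{ij}m_i(s_i)\le32/15\quad\text{for all }j.\tag{11}$$

*Proof:* Only Problem A needs an argument. The quantity $g_j(x)=\sum_iP_{ij}y_i/Px_i$ is nonincreasing in $x$. An entry doubled in some round was therefore doubled in every earlier round. Since $x_jg_j(x)\le y_+$, an entry is doubled only when it is less than $M_j/2$. With (10), this gives the bounds on $\tilde x$ and on the number of rounds.

If one round changes $x$ to $x'$, then $x'\le2x$. For each doubled entry, $\partial_jf(x')=1-g_j(x')\le1-g_j(x)/2<0$. By convexity,
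$$f(x')-f(x)\le\langle\nabla f(x'),x'-x\rangle\le0.$$
Finally, the sum in (11) is $g_j(\tilde x)/(1-\theta)\le32/15$. ∎

*Lemma 4:* Step 3 ends after at most $1+2\Lambda\log(2CRW_{k+1}/W_0)$ rounds, and (10) holds for $k+1$.

*Proof:* We first show that $v^n\le2CM$ for all $n$. This holds for $n=0$. If $v_j^n<CM_j$, then $v_j^{n+1}\le(1+\beta)CM_j$. If $v_j^n\ge CM_j$, then Lemma 2 gives $\sigma_i(Pv_i^n)\ge P_{ij}M_j$ for every $i$. By (2) and (5), $T_j(v^n)\le z_j$, so that $v_j^{n+1}\le\max\{v_j^n,z_j\}\le2CM_j$.

Call $j$ *active* in round $n$ if $T_j(v^n)>v_j^n$. The sequence $v^n$ is nondecreasing and $T(v^n)$ is nonincreasing, so an inactive index stays inactive. An index also becomes inactive as soon as (6) assigns it the value $T_j(v^n)$. Since $T\le w$, an index with $v_j^0=w_j$ is never active. Hence, if $j$ is active in round $n$,
$$2CM_j\ge v_j^n=(1+\beta)^n(1-\theta)\tilde x_j\ge(1+\beta)^n\frac{W_0}{RW_{k+1}}M_j.$$
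The bound on the number of rounds follows from $\log(1+\beta)\ge1/(2\Lambda)$. Step 4 and (3) now give (10) for $k+1$. ∎

Each round of Step 1 or Step 3 uses two multiplications. Iteration $k$ therefore uses
$$O\big(\Lambda\log(\Lambda R(k+2))\big)\tag{12}$$
multiplications.

## V. The Rate of Convergence

We continue with a fixed iteration $k$, and write $z'=z^{k+1}$, $r=Pz'$, and $r^0=Pv^0$. By Step 3 and (7), $r^0\le s\le b$ and $r^0\le r$. By Step 4 and (7),
$$Px^{k+1}=b+\theta(r-\zeta).\tag{13}$$

Since $0<z'\le w$, there is a vector $\gamma\ge0$ with $z'=we^{-\eta\gamma}$. Thus $\log(z/z')=\eta(P^T\phi'(b)+\gamma)$. Expanding the three KL distances gives an orthogonality relation of the kind used in [1]: for all $x\ge0$,
$$\eta\,\langle P^T\phi'(b)+\gamma,\ z'-x\rangle=\mathrm{KL}(x,z)-\mathrm{KL}(x,z')-\mathrm{KL}(z',z).\tag{14}$$

Different pixels stop growing in different rounds, so $\gamma$ need not be the backprojection of any single price vector. The following bounds are enough.

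*Lemma 5:* We have $\gamma\le P^T\pi(r)$ and
$$\langle\gamma,z'\rangle\ge\sum_iQ_i,\qquad\text{where }Q_i=\int_{r_i^0}^{r_i}\pi_i\Big(\frac t{1+\beta}\Big)dt.$$

*Proof:* The first assertion is the stopping condition $T(z')\le z'$, rewritten by means of (8).

Suppose that entry $j$ increases for the last time in round $n'$. Then $z_j'\le T_j(v^{n'})$, so $\gamma_j\ge(P^T\pi(Pv^n))_j$ for all $n\le n'$. Consequently,
$$\langle\gamma,z'\rangle\ge\sum_n\langle\gamma,v^{n+1}-v^n\rangle\ge\sum_i\sum_n\pi_i(Pv_i^n)\,(Pv_i^{n+1}-Pv_i^n).$$
For $t\le Pv_i^{n+1}$, (6) gives $t/(1+\beta)\le Pv_i^n$. The inner sum is therefore at least $Q_i$. ∎

Let $L_i$ be the tangent line to $\phi_i$ at $b_i$, and let $D_i=\phi_i-L_i\ge0$. Define
$$E_i(t)=\pi_i(t)\sigma_i(t)-D_i(\sigma_i(t))=\int_{b_i}^{\sigma_i(t)}m_i(\tau)\,d\tau.$$
The two expressions agree because, as functions of $\sigma_i$, they have the same derivative and vanish at $b_i$. The tangent line to $\phi_i$ at $\sigma_i(r_i)$ is $q\mapsto L_i(q)+\pi_i(r_i)q-E_i(r_i)$. Summing these tangent lines gives an affine lower bound for $f$:
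$$\ell_k(x)=\sum_i\big[L_i(Px_i)+\pi_i(r_i)Px_i-E_i(r_i)\big]\le f(x).\tag{15}$$

The next lemma is the central step. It says that $Q_i$ pays both for the growth of $E_i$ and for the part of the prediction error caused by $r_i$ exceeding $Cb_i$. Put $\bar r=\min\{r,Cb\}$.

*Lemma 6:* For each $i$,
$$D_i(Px_i^{k+1})+\theta E_i(r_i)-\theta Q_i\ \le\ D_i\big(b_i+\theta(\bar r_i-\zeta_i)\big)+\theta E_i(r_i^0).$$

*Proof:* We omit the index $i$. For $t\ge0$, let $\tilde\sigma=\sigma(t/(1+\beta))$ and $d=h'(t/b)$. Then $E'(t)=m(\sigma(t))\,d$. Since $m$ is nonincreasing and $\tilde\sigma\le\sigma(t)$,
$$\phi'(\tilde\sigma)-\phi'(\tilde\sigma e^{-d})=\int_{\tilde\sigma e^{-d}}^{\tilde\sigma}m(\tau)\frac{d\tau}\tau\ge E'(t).$$
Equivalently,
$$\pi\big(t/(1+\beta)\big)-E'(t)\ge D'(\tilde\sigma e^{-d}).\tag{16}$$
By Lemma 2, $\tilde\sigma e^{-d}\ge b$, so the right side of (16) is nonnegative. For $t\ge Cb$, Lemma 2 gives
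$$\tilde\sigma e^{-d}\ge b+t/16\ge b+\theta(t-\zeta),$$
so the right side of (16) is at least $D'(b+\theta(t-\zeta))$. We integrate (16), using the first bound from $r^0$ to $\bar r$ and the second from $\bar r$ to $r$. The result is
$$Q-E(r)+E(r^0)\ge\frac1\theta\Big[D\big(b+\theta(r-\zeta)\big)-D\big(b+\theta(\bar r-\zeta)\big)\Big].$$
In view of (13), this is the assertion. ∎

*Lemma 7:* With $\rho=26\Lambda Je^{-\Lambda}y_+$, we have
$$\sum_iD_i\big(b_i+\theta(\bar r_i-\zeta_i)\big)\le10C\theta^2\,\mathrm{KL}(z',z),\qquad\sum_iE_i(r_i^0)\le\rho.$$

*Proof:* We use the scalar inequalities
$$(\sqrt a-\sqrt c)^2\le\mathrm{KL}(a,c)\le(a-c)^2/c,\tag{17}$$
both of which follow from $\log t\le t-1$.

The numbers $b_i$ and $t_i=b_i+\theta(\bar r_i-\zeta_i)=s_i+\theta\bar r_i$ are both at least $s_i$. Between them, $\phi_i''(\tau)\le m_i(s_i)/\tau$. Hence
$$D_i(t_i)\le m_i(s_i)\,\mathrm{KL}(t_i,b_i)\le m_i(s_i)\,\theta^2(\bar r_i-\zeta_i)^2/b_i.$$
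Now $\bar r_i$ and $\zeta_i$ are the truncations of $Pz_i'$ and $Pz_i$ at the same level $Cb_i$. Therefore,
$$\frac{(\bar r_i-\zeta_i)^2}{b_i}\le4C\Big(\sqrt{Pz_i'}-\sqrt{Pz_i}\Big)^2\le4C\sum_jP_{ij}\Big(\sqrt{z_j'}-\sqrt{z_j}\Big)^2,$$
where the last step is the triangle inequality for a weighted Euclidean norm. Summing over $i$ and applying (11) and (17) gives the first assertion, since $4\cdot32/15<10$.

Because $r_i^0\le b_i$, we have
$$E_i(r_i^0)\le b_im_i(b_i)h(1)\le1.3\,e^{-\Lambda}\,b_im_i(b_i).$$
In Problem A, $\sum_ib_im_i(b_i)=y_+$. In Problem B, this sum is $b_+\le(1-\theta)\tilde x_++\theta z_+\le2CM_+\le20\Lambda Jy_+$. ∎

*Proposition 1:* For all $x\ge0$ and all $k$,
$$W_{k+1}f(x^{k+1})+\mathrm{KL}(x,z^{k+1})\le W_kf(x^k)+\mathrm{KL}(x,z^k)+\eta_k\big(\ell_k(x)+\rho\big).\tag{18}$$

*Proof:* By Lemma 3, $f(x^k)\ge f(\tilde x)\ge\sum_iL_i(P\tilde x_i)$. Since each $L_i$ is affine, Step 4 and (15) give
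$$\begin{aligned}
f(x^{k+1})-(1-\theta)f(x^k)-\theta\ell_k(x)\le{}&\theta\langle P^T\phi'(b),z'-x\rangle-\theta\langle P^T\pi(r),x\rangle\\
&+\sum_i\big[D_i(Px_i^{k+1})+\theta E_i(r_i)\big].
\end{aligned}$$
By Lemma 5, the right side is at most
$$\theta\langle P^T\phi'(b)+\gamma,\ z'-x\rangle+\sum_i\big[D_i(Px_i^{k+1})+\theta E_i(r_i)-\theta Q_i\big].$$
By Lemmas 6 and 7, the sum over $i$ is at most $10C\theta^2\mathrm{KL}(z',z)+\theta\rho$. Multiply by $W_{k+1}$ and use (14). By (3), the resulting coefficient of $\mathrm{KL}(z',z)$ is not positive, and (18) follows. ∎

We sum (18) over $k<K$ with $x=x^*$, and use $\ell_k(x^*)\le f^*$. Together with (12), this proves our first theorem.

*Theorem 1:* In Problem A or Problem B, let $\Lambda\ge4$ and let $x^0$ satisfy (4). Then, for every minimizer $x^*$ and every $K\ge1$,
$$f(x^K)-f^*\le\frac{930\,(f(x^0)-f^*)+400\Lambda\,\mathrm{KL}(x^*,x^0)}{(K+30)(K+31)}+26\Lambda Je^{-\Lambda}y_+.\tag{19}$$
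Computing $x^K$ takes $O(K\Lambda\log(\Lambda R(K+2)))$ multiplications, with an absolute implied constant.

From now on, given $0<\varepsilon\le1$, we choose
$$\Lambda=10+2\log(J/\varepsilon),\qquad K=\lceil30\Lambda\varepsilon^{-1/2}\rceil.\tag{20}$$
Since $\Lambda e^{-\Lambda/2}\le10e^{-5}$ and $Je^{-\Lambda/2}=\varepsilon e^{-5}$, we have $\rho\le\varepsilon y_+/80$. From the standard start, each of the $K$ iterations takes $O(\Lambda^2)$ multiplications, for a total of $O(\varepsilon^{-1/2}\Lambda^3)$.

## VI. The Accelerated Method for Problem A

For Problem A, we bound the error by producing a solution of the dual problem. For $\xi\ge0$, let $H(\xi)=\sum_iy_i\log\xi_i$, omitting terms with $y_i=0$. If $P^T\xi\le1$, then for all $x\ge0$,
$$f(x)\ge H(\xi)+\sum_i(1-\xi_i)Px_i\ge H(\xi).\tag{21}$$
The first inequality holds because $\mathrm{KL}(y,\xi\,Px)\ge0$.

Run the algorithm from the standard start with the parameters (20). Let $\xi_i^k=y_i/\sigma_i(Pz_i^{k+1})$, with the function $\sigma_i$ of iteration $k$. The tangent line to $\phi_i$ at a point $\sigma$ takes the value $y_i\log(y_i/\sigma)$ at zero, so $\ell_k(0)=H(\xi^k)$. Put
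$$V=\sum_{k<K}\eta_k=W_K-W_0\ge\frac{K^2}{400\Lambda},\qquad\bar\xi=\frac1V\sum_{k<K}\eta_k\xi^k,\qquad\xi=\frac{\bar\xi}{1+\Lambda/V}.$$

*Lemma 8:* $P^T\xi\le1$.

*Proof:* The stopping condition in Step 3 reads $z^{k+1}\ge z^k\exp(\eta_k(P^T\xi^k-1))$. Multiplying these inequalities and using (10), we obtain
$$V(P^T\bar\xi-1)\le\log(z^K/z^0)\le\log(20\Lambda J)\le\Lambda.\qquad∎$$

*Lemma 9:* $f(x^K)-H(\xi)\le\varepsilon y_+$.

*Proof:* Sum (18) with $x=0$. Since $\mathrm{KL}(0,z^0)=y_+$ and $H$ is concave,
$$V\big(f(x^K)-H(\bar\xi)-\rho\big)\le W_0\big(f(x^0)-f(x^K)\big)+y_+.$$
By Lemma 1, the right side is at most $(W_0\log J+1)y_+\le3y_+$. Also, $H(\xi)\ge H(\bar\xi)-y_+\Lambda/V$. Since $\Lambda\ge10$,
$$f(x^K)-H(\xi)\le\frac{(\Lambda+3)y_+}V+\rho\le\frac{520\Lambda^2}{K^2}y_++\frac{\varepsilon y_+}{80}\le\varepsilon y_+.\qquad∎$$

Combining these lemmas with (21) gives the following theorem.

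*Theorem 2:* Let $P\ge0$ have unit column sums and no zero row, let $y\ge0$ with $y_+>0$, and let $0<\varepsilon\le1$. With $O(\varepsilon^{-1/2}\log^3(2J/\varepsilon))$ multiplications, the algorithm finds $x>0$ and $\xi\ge0$ such that $P^T\xi\le1$ and
$$H(\xi)\le f^*\le\mathrm{KL}(y,Px)\le H(\xi)+\varepsilon y_+.$$
The same number of multiplications solves Problem A to within $\varepsilon y_+$ for every $0<\alpha\le1$. The implied constant is absolute.

In emission tomography, $y_+$ is the total count. Taking $\varepsilon=1/y_+$ brings the log-likelihood within one unit of its maximum with about $\sqrt{y_+}$ projections, apart from logarithms. The corresponding guarantee for EM is of order $y_+\log J$.

*Corollary 1 (Proportionally Fair Packing):* Let $B$ be a nonnegative $J\times n$ matrix with no zero column, and let $0<\delta\le n$. A feasible point maximizing $\sum_{i=1}^n\log\xi_i$ subject to $B\xi\le1$, to within additive error $\delta$, can be found with $O(\sqrt{n/\delta}\,\log^3(2Jn/\delta))$ multiplications by $B$ and $B^T$.

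*Proof:* Scale $B$ by a constant so that its row sums are less than one. This rescales the feasible set and shifts the objective by a constant. Let $P$ be $B^T$ with one row appended to make the column sums one, and let $y=(1,\dots,1,0)$. Apply Theorem 2 with $\varepsilon=\delta/n$. The first $n$ entries of $\xi$ are feasible. By (21), no feasible point has value greater than $f^*$. ∎

The bound in [18] for this problem is of order $n/\delta$, apart from logarithms.

## VII. The Accelerated Method for Problem B

From the standard start, Lemma 1 bounds the numerator in (19) by $(930+200\Lambda^2)y_+\le210\Lambda^2y_+$. With the parameters (20), it follows that $f(x^K)-f^*\le\varepsilon y_+$.

*The Case of $\alpha<1$:* Here restarting gives more. Let $f$ and $M$ belong to the stacked problem of Section II.

*Lemma 10:* For all $x\ge0$, we have $(1-\alpha)\mathrm{KL}(x,x^*)\le f(x)-f^*$. If $x\ge M/R$ with $R\ge1$, then $\mathrm{KL}(x^*,x)\le(1+\log R)\,\mathrm{KL}(x,x^*)$.

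*Proof:* The minimizer is positive, since the prior term has slope $-\infty$ at $x_j=0$. Thus $\nabla f(x^*)=0$, and in terms of the original matrix,
$$f(x)-f^*=\alpha\mathrm{KL}(Px,Px^*)+(1-\alpha)\mathrm{KL}(x,x^*).$$
For the second assertion, $t=x_j^*/x_j$ is at most $R$ by Lemma 1. It suffices to show that
$$t\log t+1-t\le(1+\log R)(t-1-\log t).$$
Both sides vanish at $t=1$. Compare their derivatives, using $-\log t\le1/t-1$ for $t\le1$, and $\log t\le(1+\log t)(1-1/t)$ for $1\le t\le R$. ∎

If $1-\alpha<\varepsilon$, the bound already proved is the better one, so suppose that $1-\alpha\ge\varepsilon$. Keep $\Lambda$ as in (20), and let $K'=\lceil30\Lambda(1-\alpha)^{-1/2}\rceil$. A *cycle* replaces the current image $x$ by
$$\hat x=(1-\varepsilon/8)\,x+(\varepsilon/8)\,M/J$$
and then runs $K'$ iterations with $x^0=z^0=\hat x$. The first cycle begins with $x=M/J$.

By (10), every $\hat x$ satisfies (4) with $R=8J/\varepsilon$, and $1+\log R\le\Lambda/2$. Let $\Delta=f(x)-f^*$. Convexity and Lemma 1 give $f(\hat x)-f^*\le\Delta+\varepsilon y_+/8$. By Theorem 1 and Lemma 10, the error after the cycle is at most
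$$\frac{930+200\Lambda^2/(1-\alpha)}{K'^2}\Big(\Delta+\frac{\varepsilon y_+}8\Big)+\rho\ \le\ \frac\Delta4+\frac{\varepsilon y_+}{20}.$$
The initial error is at most $y_+$, so $\lceil\log_4(2/\varepsilon)\rceil$ cycles reduce it to at most $\varepsilon y_+$. Each cycle takes $O(K'\Lambda^2)$ multiplications. We have proved the following.

*Theorem 3:* Let $P\ge0$ have unit column sums and no zero row. Let $y>0$ and $p>0$ with $p_+=y_+$, and let $0<\varepsilon\le1$. For every $0<\alpha\le1$, Problem B can be solved to within $\varepsilon y_+$ with $O(\varepsilon^{-1/2}\log^3(2J/\varepsilon))$ multiplications. For $\alpha<1$, it can also be solved to that accuracy with
$$O\big((1-\alpha)^{-1/2}\log^4(2J/\varepsilon)\big)$$
multiplications, and the resulting image satisfies $\mathrm{KL}(x,x^*)\le\varepsilon y_+/(1-\alpha)$. The implied constants are absolute.

## VIII. Comparing the Method with EM, SMART, and Other Algorithms

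In this section $\alpha=1$. We first confirm that the rate $1/k$ describes the worst case for EM and SMART.

*Proposition 2:* There is $c>0$ such that, for each $k\ge1$, some problem with $I=J=2$ and $y_+=1$ leaves both EM and SMART with error at least $c/k$ after $k$ iterations from a constant start.

*Proof:* Let $\delta=1/(10k)$ and $y=(3/4,1/4)$. Let $P$ have columns $(\frac12+\delta,\frac12-\delta)$ and $(\frac12-\delta,\frac12+\delta)$, and put $\kappa=(1+2\delta)/(1-2\delta)$. One iteration increases $\log(x_1/x_2)$ by at most $\log\kappa$ for EM, and by at most $2\delta\log(3\kappa)$ for SMART. Both numbers are less than $5\delta$.

After $k$ iterations, $x_1/x_2<2$, so $t=Px_1/x_+$ is at most $\frac12+\delta/3$. The value $t=\frac12+\delta$ is attainable. For given $t$, the minimum of the objective over the scale of $x$ is $\mathrm{KL}(y,(t,1-t))$ in Problem A, and $1-\exp(-\mathrm{KL}((t,1-t),y))$ in Problem B. On $[0.4,0.6]$, the derivative of each is bounded above by a negative constant. ∎

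Next we consider a larger class of methods. An *entrywise algorithm* stores detector vectors and pixel vectors, beginning with $y$ and the constant vectors. It forms a new vector either by a multiplication, or by applying a single function to corresponding entries of stored vectors of one kind. Its output is a stored pixel vector.

The functions may be chosen with full knowledge of $P$ and $y$, so inner products, line searches, and stopping tests cost nothing. The class contains EM, SMART, their momentum variants, and conjugate gradients, all from constant starts. It also contains our method from the standard start. It excludes operations that depend on the index, such as the choice of ordered subsets.

We adapt the chain construction used for lower bounds in smooth optimization [22]. Given $N\ge0$, let $I=J=n=4N+5$, and let $Px_i=(x_i+x_{i+1})/2$, with $x_{n+1}=x_1$. Put
$$x_j^*=1+(-1)^j\frac j{2n},\qquad y=Px^*.$$
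Then $y>0$, $f^*=0$, $y_+\le n$, and $y_i=1-(-1)^i/(4n)$ for $i<n$.

*Lemma 11:* If an entrywise algorithm produces $x$ with at most $N$ multiplications, then $Px_i$ is constant for $N+1\le i\le n-N-2$.

*Proof:* The initial vectors have period two on the indexes $1,\dots,n-1$. Entrywise operations preserve this property, and each multiplication shortens the interval by at most one index at each end. Hence $x$ has period two on $N+1,\dots,n-N-1$, and the sum of two neighboring entries there is constant. ∎

The interval in Lemma 11 contains $N+1\ge n/5$ disjoint pairs of neighboring indexes. By (17), each pair contributes at least
$$\frac12\Big(\sqrt{1+1/(4n)}-\sqrt{1-1/(4n)}\Big)^2\ge\frac1{32n^2}$$
to either objective. This proves the lower bound.

*Theorem 4:* For every $N\ge0$, there is a consistent problem with $I=J=4N+5$ and $y>0$ such that every $x\ge0$ produced by an entrywise algorithm with at most $N$ multiplications satisfies
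$$\min\{\mathrm{KL}(y,Px),\ \mathrm{KL}(Px,y)\}\ge\frac{y_+}{160\,(4N+5)^2}.$$

For small $\varepsilon$, entrywise algorithms thus need on the order of $\varepsilon^{-1/2}$ multiplications, already when $J=O(\varepsilon^{-1/2})$. At that size, Theorems 2 and 3 match the lower bound to within a factor $O(\log^3(1/\varepsilon))$.

## IX. Summary and Conclusions

For every nonnegative matrix with unit column sums and no zero row, the two cross-entropy problems of [1] can be solved to within $\varepsilon y_+$ with $O(\varepsilon^{-1/2}\log^3(2J/\varepsilon))$ projections and backprojections. Positive data are required only in Problem B. Apart from logarithms, this is the square root of the worst-case cost of EM and SMART, and no entrywise algorithm has a better exponent.

These are worst-case bounds in exact arithmetic, for an accuracy chosen in advance. The constants are large, and we make no claim about running time at the iteration counts used clinically. When the minimizer is not unique, we have not shown that the method selects the one closest to the starting vector, as SMART does. We also do not know whether the logarithmic cost of Step 3 can be removed, or whether the lower bound extends to all algorithms that access $P$ only through multiplications.
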